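# AN ASYMPTOTICALLY SHARP ERROR BOUND FOR WEIGHTED-NEWTON METHODS WITH FROZEN DERIVATIVE UNDER LIPSCHITZ CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** One iteration of the scheme of Sharma and Kumar uses $k+1$ function values, one derivative, one divided difference and one inverse. Its order is $2k+2$, and its guaranteed radius of convergence tends to zero as $k$ grows. Suppose that $F'(x^*)^{-1}F'$ is $L$-Lipschitz on the ball of radius $1/L$ about a simple zero $x^*$. Let $\rho<1$ in Hilbert spaces, or $\rho<2\sqrt2-2$ in Banach spaces. For all large $k$ we construct a stationary method with the same evaluations, and $O(k^2)$ applications of the one inverse, such that

$$L\|x_{n+1}-x^*\|\le\big(L\|x_n-x^*\|\big)^{p_k},\qquad p_k\ge k^2/4-O(k\ln^2k),$$

on the whole ball of radius $\rho/L$. The method does not use $L$. In Hilbert spaces of dimension at least $2k+12$, at each fixed starting distance, no deterministic algorithm with these evaluations improves the leading term of the logarithm of this bound in the worst case. The corresponding leading term is found for any fixed number of derivatives and divided differences.

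**Keywords:** nonlinear equations, frozen derivative, local convergence, error bounds, optimal algorithms.

**AMS Subject Classification:** 65J15, 65H10, 49M15, 65Y20.

## 1. Introduction

Let $B_1,B_2$ be real Banach spaces, let $\Omega\subseteq B_1$ be open and convex, and let $F:\Omega\to B_2$ have a simple zero $x^*$. An iterative method for finding $x^*$ is usually judged by its order and its radius of convergence. The order describes the error only as the starting point tends to $x^*$, and the radius says nothing about speed. We ask how small the error can be made by one iteration, with given evaluations, from a point at a given distance from $x^*$.

Let $L_0$ and $L$ be the center-Lipschitz and Lipschitz constants of $F'(x^*)^{-1}F'$. Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)$$

has order two and the sharp radius $2/(3L)$ [7, 13, 18], refined to $2/(2L_0+L)$ in [2]. Freezing the derivative for $j$ steps gives order $j+1$ [17]. Sharma and Kumar [15] added one divided difference and studied the scheme

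$$\begin{aligned}w_0&=x_n-F'(x_n)^{-1}F(x_n),\\ w_i&=w_{i-1}-\big(3I-2F'(x_n)^{-1}[w_0,x_n;F]\big)F'(x_n)^{-1}F(w_{i-1}),\quad 1\le i\le k,\\ x_{n+1}&=w_k.\end{aligned}\tag{1}$$

They obtained order $2k+2$ for smooth systems, and convergence on a ball of radius $r^*$ in Banach spaces. Their majorant of the error ratio at distance $t$ is at least $2^{k-1}Lt$, so $r^*\le2^{1-k}/L$. Related frozen families gain two or three orders per step [1, 16], and a unified convergence analysis of frozen methods is given in [3]. Upper bounds on the order have recently been proved in [4, 5]. These too concern the limit $x_0\to x^*$.

We keep the evaluations of (1). For $L_0=L$ our results are as follows.

* For large $k$, a stationary method raises $L\|x_n-x^*\|$ to a power $(1/4-o(1))k^2$ in every iteration, starting with the first. This holds on a ball whose radius tends to $1/L$ in Hilbert spaces and to $(2\sqrt2-2)/L$ in Banach spaces (Theorem 2.2 and Corollary 2.1). Both limits exceed Newton's radius.
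* Let $E$ be the least worst-case error attainable from distance $t$ by a deterministic algorithm with $k+1$ function values and a fixed number $\nu$ of derivatives or divided differences. In Hilbert spaces of dimension at least $2k+4\nu+4$, Theorem 3.1 gives
$$\lim_{k\to\infty}(LE)^{(\nu/k)^\nu}=\min\{1,Lt\}.$$

As a statement about order alone, the exponent $k^2/4$ follows from Traub's composition rule [17] applied to two frozen Newton blocks. Theorem 2.1 records a version with one inverse, and we claim no novelty for that order. Enlarging the domain of convergence by damping or continuation, with a new derivative at every step, is also classical; see den Heijer [6] and Polyak and Tremba [12]. To our knowledge, the new points are that a single derivative suffices on the balls above, that the base of the bound is $L\|x_n-x^*\|$ with no further factor, and that this is optimal at each fixed distance.

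Several tools are borrowed. Replacing derivative-vector products by differences is the basis of Jacobian-free Newton–Krylov methods [8]. Lemma 2.3 uses Schulz's iteration along a homotopy, as in [11]. The polynomials $(1-\gamma\lambda)^j$ are Zarantonello's optimal polynomials for a disc; see [14], also for residual minimization. Inequality (9) is an analogue of Obradović's starlikeness criterion [10]. The hidden chains of Section 3 come from lower bounds for linear equations [9].

We treat the Lipschitz case of the hypotheses of [15], which is the case of all examples there, and assume them on the ball of radius $1/L_0$. Theorem 2.2 is asymptotic in $k$ and its constants are very large. Optimality refers to evaluations and not to arithmetic cost.

Section 2 contains the method and its convergence analysis. Section 3 proves optimality, and Section 4 gives examples.

## 2. The method and its convergence

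We write $U(x,r)$ and $\bar U(x,r)$ for open and closed balls. As in [15],

$$[x,y;F]=\int_0^1F'(y+\theta(x-y))\,d\theta .$$

We work under the following hypotheses (H).

* **(h1)** $F$ is continuously Fréchet differentiable, $F(x^*)=0$, and $\Gamma=F'(x^*)^{-1}\in\mathcal L(B_2,B_1)$.
* **(h2)** There are $0<L_0\le L$ such that $U(x^*,1/L_0)\subseteq\Omega$ and, for $x,y$ in this ball,
$$\|\Gamma(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|,\qquad\|\Gamma(F'(x)-F'(y))\|\le L\|x-y\|.$$

Let $k\ge1$, $k_1=\lceil k/2\rceil$ and $k_2=k+1-k_1$. Given $x=x_n$, put

$$A=F'(x),\qquad G(z)=A^{-1}F(z).$$

A *predictor*, specified below, uses at most $k_1$ values of $G$ to produce a point $z_0$. The *corrector* is

$$\begin{aligned}D&=[z_0,\,z_0-G(z_0);F],\\ z_{i+1}&=z_i-\psi(A^{-1}D)\,G(z_i),\quad 0\le i<k_2,\\ x_{n+1}&=z_{k_2}.\end{aligned}\tag{2}$$

The weight is the polynomial

$$\psi(\lambda)=\frac{1-\sigma(\lambda)^J}{\lambda},$$

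where $J$ is a positive integer and $\sigma$ is a real polynomial with $\sigma(0)=1$. Like (1), an iteration uses at most $k+1$ function values, one derivative, one divided difference and one inverse. For our choices $\deg\psi=O(k)$, so $A^{-1}$ and $D$ are applied to $O(k^2)$ vectors.

All our rules are invariant under translation and scaling of the variable, and under replacing $F$ by $\Gamma F$. In the lemmas and proofs of this section we therefore assume

$$x^*=0,\qquad F'(0)=I,\qquad L_0=1\le L,\qquad 0<t:=\|x\|<1 .$$

For $\|z\|<1$ put $M_z=[z,0;F]$ and $N(z)=F'(z)^{-1}F(z)$. Hypothesis (h2) and the Banach lemma give

$$F(z)=M_zz,\quad\|M_z-I\|\le\frac{\|z\|}2,\quad\|F'(z)-M_z\|\le\frac{L\|z\|}2,\quad\|F'(z)^{-1}\|\le\frac1{1-\|z\|}.\tag{3}$$

In particular $\frac12\|z\|\le\|F(z)\|\le\frac32\|z\|$. Since $z-N(z)=F'(z)^{-1}(F'(z)-M_z)z$ and $z-G(z)=A^{-1}(A-M_z)z$, we also have

$$\|z-N(z)\|\le\frac{L\|z\|^2}{2(1-\|z\|)},\qquad\|z-G(z)\|\le\frac{t+\|z\|/2}{1-t}\,\|z\|.\tag{4}$$

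### 2.1. Order of convergence

**Lemma 2.1.** *Let $\|D-I\|\le\delta\le1/4$, $\|z\|\le\delta$ and $S=\sigma(A^{-1}D)$. Then*

$$\|z-\psi(A^{-1}D)G(z)\|\le2\big(\|S\|^J+\delta\big)\|z\|.$$

**Proof.** We have $\psi(A^{-1}D)A^{-1}=(I-S^J)D^{-1}$. Hence the vector on the left equals

$$\big(S^JD^{-1}M_z+D^{-1}(D-M_z)\big)z.$$

Now use $\|D^{-1}\|\le4/3$, $\|M_z\|\le9/8$ and $\|D-M_z\|\le3\delta/2$. $\square$

The simplest predictor gives an explicit result for every $k$.

**Theorem 2.1.** *Assume (H). Let the predictor consist of $k_1$ steps $y\mapsto y-G(y)$ starting from $x_n$, and take $\sigma(\lambda)=1-\lambda$ and $J=k_1+1$. If $\|x_0-x^*\|\le1/(3L)$, then the iteration is well defined, converges to $x^*$, and*

$$\|x_{n+1}-x^*\|\le\tfrac14\big(3L\|x_n-x^*\|\big)^{p-1}\|x_n-x^*\|,\qquad p=\Big\lfloor\frac{(k+3)^2}4\Big\rfloor=2k+2+\Big\lfloor\frac{(k-1)^2}4\Big\rfloor .$$

**Proof.** The hypotheses remain true if $L_0$ is replaced by $L$, so we may normalize $L_0=L=1$. Let $\theta=3t\le1$. By (4), the first step gives a point of norm at most $\theta t/4$, and $\|y-G(y)\|\le\theta\|y\|$ whenever $\|y\|\le t/4$. Thus $z_0$ and $z_0-G(z_0)$ have norm at most

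$$\delta=\theta^{k_1}t/4=\theta^J/12 .$$

It follows that $\|D-I\|\le\delta$ and $\|S\|\le\frac32(t+\delta)\le5\theta/8$. Since $J\ge2$,

$$2\big(\|S\|^J+\delta\big)\le\Big(\frac{25}{32}+\frac16\Big)\theta^J\le\theta^J .$$

Lemma 2.1 gives $\|z_{k_2}\|\le\theta^{Jk_2+k_1}t/4$. Finally, $Jk_2+k_1+1=(k_1+1)(k_2+1)=p$. $\square$

### 2.2. Local convergence

We now remove the factor $3$ from the base and enlarge the ball. Define

$$\rho_B=\frac2{1+\sqrt{1+L/L_0}},\qquad\rho_H=\frac2{1+L/L_0}.$$

Put $\rho_*=\max\{\rho_B,\rho_H\}$ if $B_1$ is a Hilbert space, and $\rho_*=\rho_B$ otherwise. Fix $0<\rho<\rho_*$ and choose $R$ and $\eta$ as follows.

*Case 1: $\rho<\rho_B$.* The maximum of $s+\sqrt{Ls(1-s)}$ on $[0,1]$ is $(1+\sqrt{1+L})/2=1/\rho_B$. Hence

$$\mu:=\min_{0\le s\le1}\big[(1-s\rho)^2-Ls(1-s)\rho^2\big]>0 .$$

Choose $R\in(\rho,1)$ and $\eta\in(0,\frac12]$ with

$$(1-R)^2+4\eta<\mu.\tag{5}$$

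*Case 2: $\rho\ge\rho_B$.* Then $B_1$ is a Hilbert space and $(1+L)\rho<2$. Put $R=\rho$ and $\eta=\frac12$.

In both cases let $K=2/(1-R)>2$. In this subsection $t\le\rho$, and constants depend only on $\rho$ and the normalized $L$. For $\|z\|\le R$ and $0\le\theta\le1$ set

$$T=A^{-1}F'(z),\qquad T_\theta=I+\theta(T-I)=A^{-1}\big((1-\theta)A+\theta F'(z)\big).$$

The operator $(1-\theta)A+\theta F'(z)$ lies within $R$ of $I$. Therefore

$$\|A^{-1}\|\le K/2,\qquad\|T\|,\ \|T-I\|,\ \|T_\theta^{-1}\|\le K,\qquad\|G(z)\|,\ \|N(z)\|\le K\|z\|.\tag{6}$$

Note that $N(z)=T^{-1}G(z)$.

The operator $T$ is not available to the method. For $h>0$ and a real polynomial $\pi(\lambda)=\sum_{i=0}^j\pi_i\lambda^i$, define instead

$$v_0=G(z),\qquad v_{i+1}=\frac{G(z+hv_i)-G(z)}h\quad(0\le i<j),\qquad\pi\{z\}=\sum_{i=0}^j\pi_iv_i .$$

The same $j+1$ function values serve all polynomials of degree at most $j$. Write $|\pi|_1=\sum_i|\pi_i|$.

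**Lemma 2.2.** *If $\|z\|\le R$ and $0<h\le K^{-j-1}$, then these evaluation points lie in $U(0,1)$, and*

$$\|\pi\{z\}-\pi(T)G(z)\|\le LhK^{2j+1}|\pi|_1\|z\|^2 .$$

**Proof.** We show by induction that

$$\|v_i\|\le K^{i+1}\|z\|,\qquad\|v_i-T^iv_0\|\le LhK^{2i+1}\|z\|^2 .$$

Both hold for $i=0$. If they hold for some $i<j$, then $\|hv_i\|\le1/K<1-R$, so $z+hv_i\in U(0,1)$. Moreover $v_{i+1}=A^{-1}[z+hv_i,z;F]v_i$. This gives $\|v_{i+1}\|\le K\|v_i\|$ and $\|v_{i+1}-Tv_i\|\le KLh\|v_i\|^2/4$. Consequently

$$\|v_{i+1}-T^{i+1}v_0\|\le Lh\big(K^{2i+2}+K^{2i+3}/4\big)\|z\|^2\le LhK^{2i+3}\|z\|^2 .\qquad\square$$

The Neumann series for $T^{-1}$ may diverge. Nevertheless, one polynomial approximately inverts all the operators $T$.

**Lemma 2.3.** *For each $\varepsilon>0$ there is a real polynomial $\pi$, depending only on $K$ and $\varepsilon$, such that $\|\pi(T)-T^{-1}\|\le\varepsilon$ whenever $\|z\|\le R$.*

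**Proof.** Let $\theta_i=\min\{1,i/(5K^2)\}$ and define polynomials by

$$\phi_0=1,\qquad\phi_{i+1}(\lambda)=\phi_i(\lambda)\big(2-(1+\theta_{i+1}(\lambda-1))\phi_i(\lambda)\big).$$

The residuals $Z_i=I-T_{\theta_i}\phi_i(T)$ satisfy $Z_0=0$ and

$$Z_{i+1}=\big(Z_i-(\theta_{i+1}-\theta_i)(T-I)\phi_i(T)\big)^2 .$$

If $\|Z_i\|\le1/4$, then $\|\phi_i(T)\|\le5K/4$ by (6), and so $\|Z_{i+1}\|\le(1/4+1/4)^2=1/4$. Thus $\|Z_i\|\le1/4$ for all $i$.

For $i\ge5K^2$ we have $\theta_i=1$, hence $Z_{i+1}=Z_i^2$ and $\|\phi_i(T)-T^{-1}\|\le K\|Z_i\|$. Take $\pi=\phi_i$ with $i$ large. $\square$

The next lemma crosses the ball using no derivative other than $A$.

**Lemma 2.4.** *There are a polynomial $\pi$ and numbers $h>0$ and $\alpha\in(0,1)$, depending only on $\rho$ and $L$, such that the sequence*

$$y_0=x,\qquad y_{i+1}=y_i-\alpha\,\pi\{y_i\}\tag{7}$$

*is well defined, lies in $\bar U(0,R)$, and satisfies $\|y_i\|\le3(1-\alpha/2)^it$.*

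**Proof.** Choose $\varepsilon,\alpha>0$ with

$$4\varepsilon+L\alpha(K+1)^2\le\eta .$$

By Lemmas 2.3 and 2.2, we can choose first $\pi$ and then $h$ so that $\|\pi\{y\}-N(y)\|\le\varepsilon\|y\|$ for $\|y\|\le R$.

For such $y$ put $v=\pi\{y\}$. Then $\|v\|\le(K+1)\|y\|$ and $\alpha\|v\|<1-R$. For $0\le\beta\le\alpha$, Taylor's formula and $F'(y)N(y)=F(y)$ give

$$\|F(y-\beta v)-(1-\beta)F(y)\|\le2\beta\varepsilon\|y\|+\tfrac12L\beta^2\|v\|^2\le\beta\eta\|F(y)\|.\tag{8}$$

Hence, as long as the preceding points lie in $\bar U(0,R)$,

$$\|F(y_i)\|\le(1-\alpha/2)^i\|F(x)\|.$$

By (3), this implies the asserted estimate. It remains to show that the sequence does not leave $\bar U(0,R)$.

*Case 1.* Put $s_i=(1-\alpha)^i$. We prove by induction that

$$\|y_i\|<R,\qquad\|F(y_i)-s_iF(x)\|\le2\eta(1-s_i).$$

This is clear for $i=0$. Assume it up to index $i$. For $0\le\beta\le\alpha$ let $z=y_i-\beta\pi\{y_i\}$ and $s=(1-\beta)s_i$. Since $\|F(y_i)\|\le\|F(x)\|<2$, inequality (8) gives

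$$\|F(z)-sF(x)\|\le2\eta(1-\beta)(1-s_i)+2\eta\beta=2\eta(1-s).$$

By continuity in $\beta$, it is now enough to exclude $\|z\|=R$.

Suppose $\|z\|=R$. The identity

$$F(sx)-sF(x)=s(1-s)\int_0^1\big[F'(sx-\theta sx)-F'(sx+\theta(1-s)x)\big]x\,d\theta$$

shows that $\|F(sx)-sF(x)\|\le Ls(1-s)t^2/2$. Therefore

$$\|F(z)-F(sx)\|\le2\eta+\tfrac12Ls(1-s)t^2 .$$

On the other hand, the segment from $sx$ to $z$ has length at least $R-st$. Its point at distance $\tau$ from $sx$ has norm at most $\min\{st+\tau,R\}$. Integrating $F'$ along it and using the center-Lipschitz condition, we obtain

$$\|F(z)-F(sx)\|\ge\int_0^{\|z-sx\|}\big(1-\min\{st+\tau,R\}\big)d\tau\ge\tfrac12\big((1-st)^2-(1-R)^2\big).$$

Since $t\le\rho$, the last two inequalities imply $\mu\le(1-R)^2+4\eta$, contrary to (5).

*Case 2.* Let $\|y\|\le\rho$. From $M_yy=F'(y)N(y)$ we get

$$M_y\big(y-N(y)\big)=\big(F'(y)-M_y\big)N(y).$$

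By (3) and $(1+L)\|y\|<2$, it follows that $\|y-N(y)\|\le\|N(y)\|$. Equivalently,

$$2\langle N(y),y\rangle\ge\|y\|^2.\tag{9}$$

Thus

$$\|y-\alpha v\|^2\le\big(1-\alpha+2\alpha\varepsilon+\alpha^2(K+1)^2\big)\|y\|^2\le\|y\|^2,$$

and the sequence stays in $\bar U(0,\rho)=\bar U(0,R)$. $\square$

The steps (7) are slow, but only $O(\ln k)$ of them will be needed. The next two lemmas give the rate $t$ per function value.

**Lemma 2.5.** *Let $X$ be an invertible operator on a Banach space with $\|I-X^{-1}\|\le q$, where $0<q<1$. Then*

$$\big\|\big(I-(1-q^2)X\big)^j\big\|\le\frac{3(j+1)}{1-q}\,q^j,\qquad j\ge1 .$$

**Proof.** Let $P=(I-X^{-1})/q$ and $\varphi(\zeta)=(q-\zeta)/(1-q\zeta)$. Then $\|P\|\le1$ and $I-(1-q^2)X=q\varphi(P)$. Writing $\varphi^j=\sum_ia_i\zeta^i$, it suffices to bound $\sum_i|a_i|$.

On the unit circle, $|\varphi|=1$ and $|\varphi'|\le(1+q)/(1-q)$. Hence $|(\zeta\varphi^j)'|\le2(j+1)/(1-q)$ there. The Cauchy–Schwarz inequality and Parseval's identity give

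$$\sum_i|a_i|\le\Big(\sum_i(i+1)^{-2}\Big)^{1/2}\Big(\sum_i(i+1)^2a_i^2\Big)^{1/2}\le\frac{3(j+1)}{1-q}.\qquad\square$$

The appropriate $q$ depends on the unknown distance $t$, so we select the relaxation factor from the data. For $j\ge1$ and $0\le\gamma\le1$ put

$$r_\gamma(\lambda)=(1-\gamma\lambda)^j,\qquad\chi_\gamma(\lambda)=\frac{1-r_\gamma(\lambda)}\lambda .$$

A *cycle of length $j$* at $z$ computes $v_0,\dots,v_j$ with $h=(2^jLK^{2j+1})^{-1}$. It takes the smallest $\gamma^*\in[0,1]$ that minimizes $\|r_\gamma\{z\}\|$, and returns

$$z^+=z-\chi_{\gamma^*}\{z\}.$$

It costs $j+1$ function values.

**Lemma 2.6.** *There are constants $\ell_0\ge2$ and $C\ge2K+4$ such that, if $\ell\ge\ell_0$, $1\le j\le\ell$ and $\|z\|\le t^\ell$, then*

$$\|z^+\|\le Cj\,t^{\ell+j}.$$

**Proof.** We have

$$\|I-T^{-1}\|=\|F'(z)^{-1}(F'(z)-A)\|\le\frac{t+\|z\|}{1-\|z\|}\le q:=t\,\frac{1+\rho^{\ell-1}}{1-\rho^\ell}.$$

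Choose $\ell_0$ so that $q\le(1+\rho)/2$ and $(q/t)^\ell\le2$ for all $\ell\ge\ell_0$ and $t\le\rho$. For $\gamma_0=1-q^2$, Lemma 2.5 and (6) yield

$$\|r_{\gamma_0}(T)G(z)\|\le\frac{24K}{1-\rho}\,jt^j\|z\|.$$

Since $|r_\gamma|_1,|\chi_\gamma|_1\le2^j$, the error in Lemma 2.2 is at most $\|z\|^2$ for all these polynomials. By the choice of $\gamma^*$,

$$\|r_{\gamma^*}(T)G(z)\|\le\|r_{\gamma_0}(T)G(z)\|+2\|z\|^2 .$$

Finally, $\chi_{\gamma^*}(T)G(z)=N(z)-T^{-1}r_{\gamma^*}(T)G(z)$. Therefore

$$\|z^+\|\le\|z-N(z)\|+K\|r_{\gamma^*}(T)G(z)\|+\|z\|^2 .$$

By (4), the right side is at most a constant times $(jt^j+\|z\|)\|z\|$. The lemma follows from $\|z\|\le t^\ell\le t^j$. $\square$

**Theorem 2.2.** *Assume (H) and let $0<\rho<\rho_*$. There is a constant $c$, depending only on $\rho$ and $L/L_0$, with the following property. For every $k\ge c$ there are a predictor and a weight $\psi$, depending only on $k$, $\rho$ and $L/L_0$, such that for each $x_0\in\bar U(x^*,\rho/L_0)$ the sequence generated by (2) is well defined, remains in this ball, and converges to $x^*$. Moreover,*

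$$L_0\|x_{n+1}-x^*\|\le\big(L_0\|x_n-x^*\|\big)^{p_k},\quad n\ge0,\qquad p_k\ge\max\Big\{2,\ \frac{k^2}4-ck\ln^2k\Big\}.\tag{10}$$

*All evaluations take place in $U(x^*,1/L_0)$.*

**Proof.** Let $b$ be the least integer with $Ck\rho^b\le1$. Then $b=O(\ln k)$, $b\to\infty$, and

$$Ck\le t^{-b}\qquad\text{for all }0<t\le\rho.\tag{11}$$

We take $k$ large; in particular $b\ge\ell_0$.

*The predictor.* Perform the least number $i$ of steps (7) for which $3(1-\alpha/2)^i\le K^{-2b}$. By Lemma 2.4, this gives a point of norm at most $K^{-2b}t$.

Next perform $2b-1$ steps $y\mapsto y-G(y)$. By (4), each multiplies the norm by at most $Kt$ as long as $\|y\|\le t$, and this condition persists. We arrive at a point $z$ with

$$\|z\|\le t^\ell,\qquad\ell=2b.$$

So far $O(b)$ function values have been used, which is less than $k_1$.

Now repeat the following while a number $a\ge2$ of the $k_1$ values remains. Perform a cycle of length $j=\min\{\ell,a-1\}$, and replace $\ell$ by $\ell+j-b$. By Lemma 2.6 and (11), the inequality $\|z\|\le t^\ell$ is preserved.

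Every cycle except possibly the last has $j=\ell$, and hence doubles $\ell-b$. So each cycle starts with $\ell\ge2b$, and there are $O(\ln k)$ cycles. A cycle costs $j+1$ values and changes $\ell$ by $j-b$. The final point $z_0$ therefore satisfies

$$\|z_0\|\le t^\ell,\qquad\ell\ge k_1-O(\ln^2k).\tag{12}$$

The successive values of $\ell$ depend only on $k$, $\rho$ and $L$.

*The corrector.* Let $q=(1+\rho)/2$. Fix an integer $\kappa\ge1$ with $3(\kappa+1)q^\kappa/(1-q)\le1/K$, and take

$$\sigma(\lambda)=(1-\lambda)\big(1-(1-q^2)\lambda\big)^\kappa,\qquad J=\ell .$$

By (6), both arguments of $D$ have norm at most $\delta=(K+1)t^\ell$. For large $k$, uniformly in $t\le\rho$,

$$\delta\le\min\{t,1/4\},\qquad\frac{t+\delta}{1-\delta}\le q .$$

Thus $\|D-I\|\le\delta$, and $X=A^{-1}D$ satisfies

$$\|I-X\|\le\frac{t+\delta}{1-t}\le Kt,\qquad\|I-X^{-1}\|=\|D^{-1}(D-A)\|\le q .$$

Lemma 2.5 gives $\|\sigma(X)\|\le t$. By Lemma 2.1 and (11), each step of (2) multiplies the norm by at most

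$$(2K+4)t^\ell\le t^{\ell-b}\le1 .$$

Hence $\|z_{k_2}\|\le t^{p_k}$, where

$$p_k-b=(k_2+1)(\ell-b).\tag{13}$$

Since $k_1,k_2\ge k/2$, relations (12) and (13) give (10) for one iteration, with $c$ large enough. Induction on $n$ completes the proof. $\square$

**Corollary 2.1.** *For operators satisfying (H) with $L_0=L$, there are methods of the form (2), depending only on $k$, such that for large $k$*

$$L\|x_{n+1}-x^*\|\le\big(L\|x_n-x^*\|\big)^{(1/4-o(1))k^2}$$

*whenever $\|x_0-x^*\|\le r_k$, where $Lr_k\to2\sqrt2-2$. If $B_1$ is a Hilbert space, there are such methods with $Lr_k\to1$.*

**Proof.** Here $\rho_B=2\sqrt2-2$ and $\rho_H=1$. Take $\rho_i\uparrow\rho_*$, and let $c_i$ be the constants of Theorem 2.2. For large $k$, use the largest $i\le k$ with $c_i\le\sqrt k$, and put $r_k=\rho_i/L$. $\square$

## 3. Optimal use of the evaluations

Let $H$ be a real Hilbert space, and take the origin as the starting point. Let $\mathcal P(L,t)$ consist of the pairs $(F,x^*)$ such that $F:H\to H$ satisfies (H) with $L_0=L$, and $\|x^*\|\le t$.

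An *algorithm* requests at most $k+1$ values $F(z)$ and at most $\nu$ operators $[y,z;F]$, and then returns a point. Derivatives are the case $y=z$. The requests may come in any order. Each request, and the output, may be an arbitrary deterministic function of $L$, $t$ and the earlier answers.

Denote by $E_{k,\nu}(L,t)$ the infimum, over all algorithms, of the worst-case distance from the output to $x^*$ on $\mathcal P(L,t)$. By scaling, $LE_{k,\nu}(L,t)$ depends on $L$ and $t$ only through $Lt$. Schemes (1) and (2) have $\nu=2$.

**Theorem 3.1.** *Fix $\nu\ge1$ and $Lt>0$, and let $\dim H\ge2k+4\nu+4$. Then, as $k\to\infty$,*

$$\ln\big(LE_{k,\nu}(L,t)\big)=\Big(\frac k\nu\Big)^\nu\ln\min\{1,Lt\}+O\big(k^{\nu-1}\ln^2k\big).\tag{14}$$

*The implied constant depends only on $\nu$ and $Lt$. The lower estimate already holds for polynomial operators of degree two.*

**Proof.** *Upper estimate.* If $Lt\ge1$, return the origin. Otherwise take $\rho=Lt$ and $k'=\lfloor(k+1)/\nu\rfloor$. Run the predictor of Theorem 2.2 with $k'$ values. Then run $\nu-1$ correctors of $k'$ steps each, always taking $J$ equal to the current exponent $\ell$. By (13), each corrector multiplies $\ell-b$ by $k'+1$. By (12), the final exponent is at least

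$$(k'+1)^{\nu-1}\big(k'-O(\ln^2k)\big)\ge(k/\nu)^\nu-O(k^{\nu-1}\ln^2k).$$

*Lower estimate.* By monotonicity in $t$ we may assume $Lt\le1$. For $k>5\nu$ put

$$\varepsilon=\frac1k,\qquad L'=\frac{1+2\nu\varepsilon}{1-5\nu\varepsilon},\qquad\tau=\frac{Lt}{(1+\nu\varepsilon)L'},\qquad t'=(1+\nu\varepsilon)\tau .$$

Then $L't'=Lt$, $L'\ge1$, $\tau\le1-\varepsilon$ and $\ln\tau=\ln(Lt)-O(1/k)$. It suffices to bound from below the error of an arbitrary algorithm for $\mathcal P(L',t')$.

By adding idle requests at the end, assume that exactly $\nu$ operators are requested. Let $n_r$ be the number of values requested after the $r$-th operator and before the next operator or the output. Thus $n_1+\dots+n_\nu\le k+1$.

**Step 1: the operator.** While the algorithm runs, we choose unit vectors $u$ and $e^r_j$, for $1\le r\le\nu$ and $0\le j\le n_r+1$. Write $g_r=e^r_{n_r+1}$. Each vector is chosen orthogonal to all vectors chosen before it and to all points named so far by the algorithm. The timing is as follows.

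* When the endpoints of the $r$-th operator are named, choose $u$ if $r=1$, or $g_{r-1}$ if $r\ge2$. Then choose $e_0^r$.
* When the point of the $j$-th subsequent value is named, choose $e_j^r$.
* When the output is named, choose $g_\nu$.

There are at most $k+2\nu+2$ named points and at most $k+2\nu+2$ chosen vectors, so the dimension suffices.

Define the contractions

$$V_rz=\sum_{j=0}^{n_r}\langle z,e^r_j\rangle e^r_{j+1}\quad(r\ge1),\qquad\Lambda_rz=\langle z,g_{r-1}\rangle e^r_0+V_rz\quad(r\ge2).$$

Let $T$ fix $u$ and equal $(1-\tau^2)^{-1}(I-\tau V_1)$ on $u^\perp$. Put

$$W=\tau^{-1}(I-T^{-1}),\qquad a=\tau u+\varepsilon\tau e_0^1 .$$

Then $Wu=0$, and $W=(\tau I-V_1)(I-\tau V_1)^{-1}$ on $u^\perp$. Since

$$\|\tau y-V_1y\|^2-\|y-\tau V_1y\|^2=(1-\tau^2)\big(\|V_1y\|^2-\|y\|^2\big)\le0,$$

we have $\|W\|\le1$. Set

$$\Phi(z)=z-T^{-1}a+\big(\langle z,u\rangle-\tau\big)Wz-\varepsilon\sum_{r=2}^\nu\langle z,g_{r-1}\rangle\Lambda_rz,$$

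and let $F=QT\Phi$, with an orthogonal operator $Q$ chosen in Step 2. Explicitly,

$$F(z)=Q\Big(z-a+\tau^{-1}\langle z,u\rangle(T-I)z-\varepsilon\sum_{r=2}^\nu\langle z,g_{r-1}\rangle T\Lambda_rz\Big).\tag{15}$$

**Step 2: the answers.** We check that every request can be answered, consistently with (15), from the choices already made.

Fix a unit vector $f$, and note that $\|a\|=\tau\sqrt{1+\varepsilon^2}$ is known in advance. Until the first operator is requested, maintain a linear isometry $Q_0$ from the span of the named points into $f^\perp$, extending it as the span grows. Answer a request at $z$ by $Q_0z-\|a\|f$.

When the first operator is requested, let $Y$ be the span of all named points, including its endpoints, and extend $Q_0$ to $Y$. Since $a\perp Y$, there is an orthogonal $Q$ with $Q=Q_0$ on $Y$ and $Qa=\|a\|f$. All chosen vectors are orthogonal to $Y$. For $z\in Y$, formula (15) therefore gives

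$$F(z)=Q(z-a),\qquad F'(z)v=Q\Big(v+\frac\tau{1-\tau^2}\langle v,u\rangle z\Big).$$

This agrees with the earlier answers and determines the first operator.

For $r\ge2$, both $\langle z,g_{r-1}\rangle$ and $\Lambda_rz$ vanish on the span of the points named up to and including the $r$-th operator request. Hence the $r$-th term of the sum in (15), together with its derivative, vanishes on that span. When the $r$-th operator is requested, $T$ and all terms of index less than $r$ become completely known, and the other terms do not contribute. So this operator is determined.

Finally, let $z$ be the point of the $j$-th value after the $r$-th operator, where $r\ge1$. The terms of index greater than $r$ vanish at $z$. Since $z\perp e_i^r$ for $i\ge j$,

$$V_rz=\sum_{i<j}\langle z,e_i^r\rangle e_{i+1}^r,$$

which involves only vectors already chosen. So $F(z)$ is determined.

Thus the run just constructed is the run of the algorithm on $F$.

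**Step 3: the zero.** Define recursively $d_r=\langle y_r,g_r\rangle$, where

$$y_1=\varepsilon\tau(1-\tau^2)\sum_{j=0}^{n_1+1}\tau^je_j^1,\qquad y_r=\varepsilon d_{r-1}^2\sum_{j=0}^{n_r+1}(\varepsilon d_{r-1})^je_j^r\quad(r\ge2).$$

Let $x^*=\tau u+y_1+\dots+y_\nu$. Then

$$T^{-1}a=\tau u+y_1,\qquad\langle x^*,u\rangle=\tau,\qquad\langle x^*,g_r\rangle=d_r,$$

and $y_r=\varepsilon d_{r-1}\Lambda_rx^*$ for $r\ge2$. Hence $\Phi(x^*)=0$.

We have $\|y_1\|\le\varepsilon\tau$ and, inductively, $\|y_r\|\le2\varepsilon d_{r-1}^2\le\varepsilon\tau$. Therefore $\|x^*\|\le t'\le2$ and $\|Wx^*\|\le\nu\varepsilon$.

The bilinear map $(v,w)\mapsto\langle v,u\rangle Ww+\langle w,u\rangle Wv$ has norm at most one, by $Wu=0$, $\|W\|\le1$ and the Cauchy–Schwarz inequality. Each term $\varepsilon\langle z,g_{r-1}\rangle\Lambda_rz$ has second derivative of norm at most $2\varepsilon$, and first derivative at $x^*$ of norm at most $4\varepsilon$. Consequently

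$$\|\Phi''\|\le1+2\nu\varepsilon,\qquad\|\Phi'(x^*)-I\|\le5\nu\varepsilon<1 .$$

Since $F'(x^*)^{-1}F'=\Phi'(x^*)^{-1}\Phi'$, the pair $(F,x^*)$ belongs to $\mathcal P(L',t')$.

**Step 4: the error.** The output is orthogonal to $g_\nu$, so its distance from $x^*$ is at least $d_\nu$. From the definitions,

$$\varepsilon d_1=\varepsilon^2(1-\tau^2)\tau^{n_1+2}\ge\varepsilon^3\tau^{n_1+2},\qquad\varepsilon d_r=(\varepsilon d_{r-1})^{n_r+3}\quad(r\ge2).$$

Let $\Pi=\prod_{r=2}^\nu(n_r+3)$, so that $\Pi\le(k+4)^{\nu-1}$. The inequality of arithmetic and geometric means gives $(n_1+2)\Pi\le(k/\nu+3)^\nu$. Therefore

$$\ln d_\nu\ge\Big(\frac k\nu+3\Big)^\nu\ln\tau-3(k+4)^{\nu-1}\ln k\ge\Big(\frac k\nu\Big)^\nu\ln(Lt)-O(k^{\nu-1}\ln k).$$

This proves (14). $\square$

For $\nu=2$, Theorem 3.1 shows that the method of Theorem 2.2 attains the optimal leading term at every fixed distance in its ball, although it is not told that distance. This remains true for $L>L_0$, because that class contains the class with both constants equal to $L_0$. The theorem also shows that no dimension-independent bound of the form $\theta^{k^2}/L$, with fixed $\theta<1$, can hold for all large $k$ on the closed ball of radius $1/L$. We do not claim that the radius $\rho_B/L_0$ is optimal in Banach spaces.

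## 4. Numerical examples

**Example 4.1.** Let $F(x)=x-x|x|/2$ on $\mathbb R$, with $x^*=0$ and $L_0=L=1$. If $x_0=t\in(0,1)$, the frozen Newton map $z\mapsto z-F'(x_0)^{-1}F(z)$ has multiplier $-t/(1-t)$ at $x^*$. Its local rate is thus worse than the optimal rate $t$, and $x^*$ is repelling for $t>1/2$.

For $x_0=2/3$, Newton's method alternates between $\pm2/3$. In scheme (1) we get $w_0=-2/3$, $F'(x_0)=1/3$ and $[w_0,x_0;F]=2/3$. The weight is $-1$, and $w_1=-2$ is another zero of $F$. So (1) misses $x^*$ for every $k$. By Corollary 2.1, the new methods converge to $x^*$ from any given $|x_0|<1$ once $k$ is large.

**Example 4.2.** We take the first two examples of [15], with the constants used there.

* (a) $F(x,y,z)=\big(e^x-1,\ \frac{e-1}2y^2+y,\ z\big)^T$ on Euclidean $\mathbb R^3$, with $L_0=e-1$ and $L=e^{1/(e-1)}$.
* (b) $F(\varphi)(x)=\varphi(x)-10\int_0^1x\theta\varphi(\theta)^3d\theta$ on $C[0,1]$, with $L_0=15$ and $L=30$.

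In both cases (H) holds at $x^*=0$.

Table 1. Guaranteed radii of convergence.

| | $r^*$ of [15], $k=1$ | $r^*$ of [15], $k=4$ | Theorem 2.1, all $k$ | Newton, $2/(2L_0+L)$ | $\rho_*/L_0$ |
|---|---|---|---|---|---|
| (a) | $0.0693$ | $7.62\times10^{-5}$ | $0.186$ | $0.383$ | $0.570$ |
| (b) | $0.00483$ | $4.55\times10^{-6}$ | $0.0111$ | $0.0333$ | $0.0488$ |

For large $k$, estimate (10) holds on any prescribed ball of radius less than $\rho_*/L_0$.
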